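\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newcommand{\Luka}{\L{}ukasiewicz }
\newcommand{\car}{\mathsf{c}}
\newcommand{\sm}{\mathsf{s}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dep}{dep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Extracting Many-Valued Formulae of Polynomial Length from Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and B\"olcskei showed that ReLU networks with integer weights and formulae of \Luka logic describe the same functions $[0,1]^n\to[0,1]$. The formulae they extract can be exponentially long even for one neuron. We prove that the equivalence is polynomial. A formula of length $P$ yields a network of path norm at most $P$, and a network of path norm $P$ yields a formula of length $P^{O(1)}$ and depth $O(\log P)$, whatever its input dimension, width, and number of layers. A circuit for this formula is computed in polynomial time. The length is $O(P^7)$ for a fixed number of layers and $O(P)$, which is optimal, for a fixed architecture.
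\end{abstract}

\section{Introduction and Contributions}

\IEEEPARstart{A}{} logical description of a neural network is useful only if it can be written down. Zhang and B\"olcskei \cite[Theorem~3.2]{ZB} proved that a function $f:[0,1]^n\to[0,1]$ is realized by a ReLU network with integer weights exactly if it is the truth function of a formula in \Luka infinite-valued logic, or MV logic for short. They also gave an algorithm that turns the network into a formula. Their theorem does not control the size of either object, and their algorithm returns a formula of length exponential in $n$ already for a single neuron with $n$ unit weights. This raises two questions:
\begin{enumerate}
\item Which parameter of a network corresponds to the length of a formula?
\item Can a formula of the corresponding length be found efficiently?
\end{enumerate}
We show that the answer to the first question is the path norm $P$, that is, the sum over all input-output paths of the products of the absolute weights. A formula of length $P$ yields a network of path norm at most $P$. Conversely, a network with $L$ layers and path norm $P\ge2$ yields a formula of length at most
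\[
\min\{P^{140},\,2^{75L}P^7\}
\]
and depth $O(\log P)$ (Theorem~\ref{thm:main}). The formula is exact on the whole cube and uses no additional variables or connectives. As for the second question, the formula, with repeated subformulae stored once, is computed in time polynomial in the number of bits describing the network. By a different method we prove that length $O(P)$ suffices when the architecture is fixed and only the weights grow (Theorem~\ref{thm:linear}). This is optimal, and it improves on the quadratic bound available for a neuron with one input \cite{Aguzzoli}.

We do not determine the best exponent for unrestricted architectures. It is at least $2$ (Proposition~\ref{prop:lower}). Our constants are large, so the gain over \cite{ZB} is an asymptotic one. Rational and real weights are treated last. They turn out to be easier, as the corresponding logics can scale large activations down to $[0,1]$.

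Without scaling, an activation has to be spread over several truth values. This is done in unary in \cite{ZB}. Ordinary binary digits cannot be used, as they are discontinuous. We work with binary expansions whose digits range over all of $[0,1]$, and show that addition and the ReLU can be carried out on them exactly by MV formulae. The approach is inspired by signed-digit, carry-save, and on-line arithmetic \cite{Avizienis,Wallace,TE}, and by the analysis of carry-save formulae in \cite{PPZ}. We also adapt the balancing method of Spira and Brent \cite{Spira,Brent}; see \cite{GJL} for a general version for circuits.

\section{MV Terms and ReLU Networks}

We write $\rho(t)=\max\{0,t\}$ and, for $a\le b$,
\begin{equation}\label{eq:clip}
[t]_a^b:=\min\{b,\max\{a,t\}\}=a+\rho(t-a)-\rho(t-b),\qquad \sigma(t):=[t]_0^1 .
\end{equation}
On $[0,1]$, let $x\oplus y=\min\{1,x+y\}$, $x\odot y=\rho(x+y-1)$, $\lnot x=1-x$, and $x\ominus y:=x\odot\lnot y=\rho(x-y)$.

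\begin{definition}
An \emph{MV term} is built from variables and the constants $0,1$ by means of $\oplus,\odot,\lnot$. We use the same symbol for a term and its truth function on the unit cube. The \emph{length} $|\tau|$ is, as in \cite{ZB}, the number of occurrences of variables in $\tau$. The \emph{depth} $d(\tau)$ is the largest number of binary connectives above an occurrence of a variable, and $-\infty$ if no variable occurs. A \emph{circuit} for $\tau$ is a directed acyclic graph that unfolds to $\tau$.
\end{definition}

Constants can be removed from a nonconstant term by rules such as $0\oplus\tau=\tau$ and $1\oplus\tau=1$, without increasing length or depth. After canceling double negations, $O(|\tau|)$ symbols remain.

\begin{definition}
A \emph{ReLU network} with $L$ layers is a map $\Phi=W_L\circ\rho\circ\cdots\circ\rho\circ W_1:\mathbb R^n\to\mathbb R$, where $W_\ell(x)=A_\ell x+b_\ell$. Its \emph{weights} are the entries of the $A_\ell$ and $b_\ell$. Its \emph{path norm} \cite{NTS} is
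\begin{equation}\label{eq:path}
P(\Phi):=|A_L|\cdots|A_1|\,(1,\ldots,1)^{\mathsf T},
\end{equation}
with absolute values taken entrywise.
\end{definition}

Equivalently, each input has path norm $1$, and a neuron with incoming weights $m_i$ from neurons of path norms $P_i$ has path norm $\sum_i|m_i|P_i$. Biases do not count. The \emph{bit size} of a network with integer weights is the length of the list of its weights in binary.

\section{Extraction of formulae of polynomial length from ReLU networks}\label{sec:main}

Our main result is the following quantitative form of \cite[Theorem~3.2]{ZB}.

\begin{theorem}\label{thm:main}
Let $n\in\mathbb N$. For every MV term $\tau(x_1,\ldots,x_n)$ there is a ReLU network $\Phi$ with integer weights such that $\Phi=\tau$ on $[0,1]^n$ and
\[
P(\Phi)\le|\tau| .
\]
Conversely, let $\Phi$ be a ReLU network with integer weights and $L$ layers, and set $P=\max\{2,P(\Phi)\}$. There is an MV term $\tau$ such that $\tau=\sigma\circ\Phi$ on $[0,1]^n$ and
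\[
|\tau|\le\min\{P^{140},\,2^{75L}P^7\},\qquad d(\tau)\le240\log_2P .
\]
In particular, $\tau=\Phi$ if $\Phi$ maps $[0,1]^n$ into $[0,1]$. A circuit for $\tau$ can be computed in time polynomial in the bit size of $\Phi$.
\end{theorem}

The first statement follows by induction on $\tau$. Variables and constants are affine, and a negation is absorbed into the last layer. If a network is nonnegative on the cube, appending $\rho$ and an identity layer changes neither its values there nor its path norm. The networks $\Phi_1,\Phi_2$ for two terms may therefore be given the same number $L\ge2$ of layers and be placed side by side. Then $\rho(\Phi_1+\Phi_2-1)$ and $1-\rho(1-\Phi_1-\Phi_2)$ realize $\odot$ and $\oplus$, with path norm $P(\Phi_1)+P(\Phi_2)$.

For the converse, we first prove the bounds that do not involve $L$, in three steps.

\textit{Step 1}: Rewrite the network in terms of clipped sums. A \emph{sum circuit} is a list of functions on $[0,1]^n$, called nodes, each with a \emph{mass} $w(v)$. A node is either a literal $x_i$ or $1-x_i$, of mass $1$, or has the form
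\begin{equation}\label{eq:node}
v=[v'+v'']_a^b,\qquad w(v)=w(v')+w(v''),
\end{equation}
with earlier, possibly equal, nodes $v',v''$ and integers $0\le a\le b\le w(v)$. Thus $0\le v\le w(v)$. With every node we also include its complement $\bar v=w(v)-v$. It has the same mass, and in the case \eqref{eq:node} it equals $[\bar v'+\bar v'']_{w(v)-b}^{w(v)-a}$.

Passing through the network, we write the input and the output of every neuron either as an integer constant or as $e+v$, where $e\in\mathbb Z$ and $w(v)$ is at most the path norm of the neuron. This form is preserved by the operations needed.
\begin{itemize}
\item For a change of sign, $-(e+v)=(-e-w(v))+\bar v$.
\item A sum of two nodes is \eqref{eq:node} with $a=0$ and $b=w(v)$. By doubling and adding, multiplication by $m\in\mathbb N$ takes $O(\log m)$ nodes and multiplies the mass by $m$.
\item We have $\rho(e+v)=e+\max\{v,-e\}$. Put $a=0$, $b=1$ if $v$ is a literal. The result is $e+v$ if $-e\le a$, and $0$ if $-e\ge b$. Otherwise $v$ is not a literal, and the result is $e+[v'+v'']_{-e}^b$.
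\end{itemize}
Apart from the trivial case of a constant, we obtain $\Phi=e+v$ with $w(v)\le P$.

\textit{Step 2}: Reduce the depth. By a \emph{gate} we mean either the addition of two numbers or the map
\begin{equation}\label{eq:gate}
G(y,A,B,C)=B+\rho(y+A-B)-\rho(y+A-C).
\end{equation}
By \eqref{eq:clip}, $G(y,A,B,C)=[y+A]_B^C$ for $B\le C$. The following lemma is proved in Appendix~\ref{app:balance}.

\begin{lemma}\label{lem:balance}
Every node $v$ of a sum circuit is computed from literals and integer constants by a circuit of gates of depth at most $3\log_2w(v)$. This circuit can be constructed in polynomial time.
\end{lemma}

\textit{Step 3}: Evaluate the gates digit by digit. We track length and depth through a single integer. Fix $\xi=1.122$ and $\eta=\xi^7=2.238\ldots$, so that
\begin{equation}\label{eq:numbers}
\xi^3+\xi^4<3,\qquad \eta^2>5.01,\qquad \eta^3>11,\qquad \log_2\eta<1.163 .
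\end{equation}

\begin{definition}
A term $\tau$ has \emph{grade} $g\in\mathbb Z$ if $|\tau|\le\eta^g$ and $d(\tau)\le2g$. A \emph{word} is a sequence $X=(X_j)_{j\ge0}$ of terms, all but finitely many of which are the constant $0$. It stands for the function $\sum_j2^jX_j$, and it has grade $g$ if every $X_j$ has grade $g-2j$. A \emph{code} of grade $g$ for $t:[0,1]^n\to\mathbb R$ is a pair of words $X,Y$ of grade $g$ with $t=X-Y$.
\end{definition}

Grade $g$ implies grade $g+1$. Literals have codes of grade $0$, and integer constants have codes of every grade. Exchanging the two words changes the sign of $t$. Shifting them by $j$ positions multiplies $t$ by $2^j$ and adds $2j$ to the grade.

Addition rests on the terms
\begin{align*}
\car(x,y,z)&=((x\odot y)\oplus z)\odot(x\oplus y),\\
\sm(x,y,z)&=\big(((x\oplus y)\oplus z)\ominus\car(x,y,z)\big)\oplus((x\odot y)\odot z).
\end{align*}
They form a full adder for arbitrary truth values, in the sense that
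\begin{equation}\label{eq:adder}
\car(x,y,z)=\sigma(x+y+z-1),\qquad x+y+z=2\,\car(x,y,z)+\sm(x,y,z).
\end{equation}
For example, the inputs $0.9$, $0.6$, $0.2$ give the carry $0.7$ and the sum digit $0.3$. The identities \eqref{eq:adder} and the next lemma are proved in Appendix~\ref{app:add}. A \emph{signed word} is $X$ or $-X$ for a word $X$.

\begin{lemma}\label{lem:add}
Three signed words of grade $g$ can be replaced by two signed words of grades $g+3$ and $g+4$ with the same sum. A sum of two functions with codes of grade $g$ has a code of grade $g+8$, and a sum of three has a code of grade $g+12$.
\end{lemma}

The sign of $t$ may depend on all digits of its code. One might therefore expect $\rho$ to raise the grade by an amount proportional to the number of digits. It does not, because the $j$-th digit of $\rho(t)$ can be produced from the digits in positions $j$ and higher. The details are in Appendix~\ref{app:relu}.

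\begin{lemma}\label{lem:relu}
If $t$ has a code of grade $g$, then $\rho(t)$ has a code of grade $g+10$, and $\sigma(t)$ has a term of grade $g+10$.
\end{lemma}

By \eqref{eq:gate}, a gate raises the grade by at most $12+10+12=34$. We apply this along the circuit of Lemma~\ref{lem:balance}, add the constant $e$, and apply $\sigma$. The result is a term for $\sigma\circ\Phi$ of grade
\begin{equation}\label{eq:g1}
g_1\le102\log_2P+18\le120\log_2P .
\end{equation}

For the bound involving $L$, we skip Steps 1 and 2 and code the network layer by layer, using the following lemma, proved in Appendix~\ref{app:sum}.

\begin{lemma}\label{lem:sum}
Let $t_1,\ldots,t_N$ have codes of grades $k_1,\ldots,k_N$, and let $m_1,\ldots,m_N,b\in\mathbb Z$ with some $m_i\neq0$. Then $b+\sum_im_it_i$ has a code of a grade $g$ satisfying
\[
\xi^g\le2\xi^{48}\sum_i|m_i|\,\xi^{k_i}.
\]
\end{lemma}

Neurons of path norm $0$ are integer constants, which we absorb into the biases. By Lemmas~\ref{lem:sum} and~\ref{lem:relu} and induction on $\ell$, the output of a neuron in layer $\ell$ with path norm $P'>0$ has a code of a grade $g$ with $\xi^g\le(2\xi^{58})^\ell P'$. Using $\sigma$ in the last layer, we obtain a term for $\sigma\circ\Phi$ of a grade $g_2$ with
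\begin{equation}\label{eq:g2}
\eta^{g_2}=(\xi^{g_2})^7\le(2^7\eta^{58})^LP^7\le2^{75L}P^7 .
\end{equation}
Of the two terms, let $\tau$ be the one of grade $\min\{g_1,g_2\}$. The asserted bounds follow from \eqref{eq:numbers}, \eqref{eq:g1}, and \eqref{eq:g2}.

It remains to consider the running time. All integers that occur have polynomially many bits. Both constructions use polynomially many shifts, replacements of three words by two, and applications of Lemma~\ref{lem:relu}. A shift lengthens a word by at most the bit length of a weight. Each of the other operations lengthens it by at most one position and adds $O(1)$ connectives per position to the circuit. The time is hence polynomial, and Theorem~\ref{thm:main} is proved.

\section{Existing results on the length of extracted terms}\label{sec:review}

The existence of a term for $\sigma\circ\Phi$ goes back to McNaughton \cite{McNaughton}; a constructive proof is given in \cite{Mundici}. The algorithm of \cite{ZB}, which also underlies \cite{ZB2}, splits a ReLU neuron with range $[0,B]$ into about $B$ neurons of the form $\sigma(f)$, where $f=m_1x_1+\cdots+m_nx_n+b$. It then iterates the identity
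\begin{equation}\label{eq:RR}
\sigma(f)=(\sigma(f-x_1)\oplus x_1)\odot\sigma(f-x_1+1)
\end{equation}
of \cite{RR,Mundici}, of which our term $\car$ is an instance. This gives length at most $2^m-1$ per neuron, where $m=\sum_i|m_i|$ \cite[Lemma~3.4]{ZB}.

The exponential growth does occur. For $f=x_1+\cdots+x_m-k$ with $0\le k<m$, the length $T(m,k)$ obtained from \eqref{eq:RR}, with constant neurons removed, satisfies
\[
T(m,k)=T(m-1,k)+T(m-1,k-1)+1,\qquad T(m,-1)=T(m,m)=0 .
\]
Hence $T(m,k)=\binom{m+1}{k+1}-1$, whereas Theorem~\ref{thm:main} gives $O(m^7)$.

For $n=1$, the procedure of Aguzzoli \cite{Aguzzoli} gives length of order $m^2$. Di Nola and Lettieri \cite{DL} study normal forms built from the functions $\sigma(f)$ and prove polynomial complexity for one class of them. We know of no earlier bound that is polynomial uniformly in the dimension and the number of layers.

Efficient translations are known for weaker notions of representation. Preto and Finger \cite{PF} represent networks with rational weights in polynomial size, using auxiliary variables whose values are fixed by additional formulae that must be satisfied. Hanikov\'a and Jankovec \cite{HJ} give a polynomial reduction from lattice-ordered groups to MV logic that preserves satisfiability. Their translation rescales the variables, as do the logical characterizations of networks by Heiman, Kuusisto, and Turunen \cite{HKT}. These constructions do not yield an MV term in $x_1,\ldots,x_n$ whose truth function is $\Phi$.

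\section{Fixed architectures yield formulae of linear length}\label{sec:linear}

We now fix the architecture and let the weights grow. Afterwards we show which of our bounds cannot be improved.

\subsection{The linear bound}

\begin{theorem}\label{thm:linear}
For all $n,N\in\mathbb N$ there are constants $C_n$ and $C_{n,N}$ with the following properties.
\begin{enumerate}
\item For all $m_1,\ldots,m_n,b\in\mathbb Z$, the function $\sigma(m_1x_1+\cdots+m_nx_n+b)$ has an MV term of length at most $C_n\sum_i|m_i|$.
\item For every ReLU network $\Phi$ with integer weights, $n$ inputs, and at most $N$ hidden neurons, $\sigma\circ\Phi$ has an MV term of length at most $C_{n,N}P(\Phi)$.
\end{enumerate}
\end{theorem}

Small summands can be added one after another, each at its own cost, as long as the partial sums stay in $[0,1]$. Interleaving positive and negative summands evenly leads to the following local statement, proved in Appendix~\ref{app:local}.

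\begin{lemma}\label{lem:local}
Let $r\ge1$ and $c_0,\ldots,c_r\in\mathbb Z$. There is an MV term of length $O\big(r(1+\sum_i|c_i|)\big)$ that equals $\sigma(c_0y_0+\cdots+c_ry_r)$ on
\[
D=\{y\in[0,1]^{r+1}:\ y_1+\cdots+y_r\le1/12\}.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:linear}]
We reduce the first claim to Lemma~\ref{lem:local} by the subtractive Euclidean algorithm. Given $x\in[0,1]^n$, start with the basis $1,x_1,\ldots,x_n$ of the group of affine functions with integer coefficients. As long as two basis elements have value at least $1/(24n)$ at $x$, subtract the one with the smaller value from the other, breaking ties arbitrarily. The values stay in $[0,1]$ and their sum drops by at least $1/(24n)$, so there are at most $24n(n+1)$ steps. Hence there is a finite set $\mathcal B$ of bases $(\lambda_0,\ldots,\lambda_n)$, depending on $n$ only, such that every $x\in[0,1]^n$ satisfies
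\begin{equation}\label{eq:cover}
0\le\lambda_0(x)\le1,\qquad 0\le\lambda_i(x)\le\frac1{24n}\quad(1\le i\le n)
\end{equation}
for some basis in $\mathcal B$.

Fix a basis in $\mathcal B$. Let $y_0=\sigma(\lambda_0)$, and let $y_1,\ldots,y_r$, with $r=2n+2$, be the functions $\sigma(\lambda_0-1)$, $\sigma(-\lambda_0)$, and $\sigma(\pm\lambda_i)$ for $i\ge1$. Put
\[
\chi=\sigma\big(2-24(y_1+\cdots+y_r)\big).
\]
By Theorem~\ref{thm:main}, all these functions have terms of length $O_n(1)$. We have $\chi=1$ wherever \eqref{eq:cover} holds. Wherever $\chi>0$, we have $y\in D$, and therefore
\[
\lambda_0=y_0+\sigma(\lambda_0-1)-\sigma(-\lambda_0),\qquad \lambda_i=\sigma(\lambda_i)-\sigma(-\lambda_i)\quad(i\ge1).
\]
Now let $f=m_1x_1+\cdots+m_nx_n+b$ and $m=\sum_i|m_i|$. We may assume $m\ge1$ and $|b|\le m$, since $\sigma(f)$ is constant otherwise. Expanding $f$ in the basis gives $f=\sum_ic_iy_i$ on $\{\chi>0\}$, with integers $c_i=O_n(m)$. Lemma~\ref{lem:local} yields a term $\tau$ of length $O_n(m)$ that equals $\sigma(f)$ on this set. Thus $\tau\odot\chi\le\sigma(f)$ on the whole cube, with equality wherever \eqref{eq:cover} holds. It follows that $\sigma(f)$ is the maximum of the $|\mathcal B|$ terms $\tau\odot\chi$. Since
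\begin{equation}\label{eq:maxmin}
\max\{x,y\}=(x\ominus y)\oplus y,\qquad \min\{x,y\}=x\ominus(x\ominus y),
\end{equation}
forming this maximum multiplies the length by $O_n(1)$.

For the second claim, we use the following result \cite{Ovchinnikov}: a continuous piecewise linear function on a closed convex domain, with affine pieces $p_1,\ldots,p_k$, equals $\max_{S\in\mathcal S}\min_{j\in S}p_j$ for some family $\mathcal S$ of subsets of $\{1,\ldots,k\}$. Each piece of $\Phi$ is determined by an activation pattern. So $k\le2^N$, each $p_j$ has integer coefficients, and its gradient has $\ell_1$-norm at most $P(\Phi)$. As $\sigma$ is monotone, $\sigma\circ\Phi=\max_S\min_{j\in S}\sigma(p_j)$. The first claim and \eqref{eq:maxmin} complete the proof.
\end{IEEEproof}

As an illustration, take the sawtooth function with $2^s$ linear pieces. The lengths reported in \cite{ZB} are $4^s$ for a deep network and doubly exponential in $s$ for a shallow one. The shallow network can be written as
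\[
\bigoplus_{k=0}^{2^{s-1}-1}\big(\sigma(2^sx-2k)\ominus\sigma(2^sx-2k-1)\big),
\]
so that Theorem~\ref{thm:linear} extracts a term of length $O(4^s)$ from it as well. In this example, the gap is therefore a property of the extraction procedure.

\subsection{Lower bounds}

A term with $k_i$ occurrences of $x_i$ is $k_i$-Lipschitz in $x_i$. A nonconstant function $\sigma(m_1x_1+\cdots+m_nx_n+b)$ hence requires length at least $\sum_i|m_i|$, and Theorem~\ref{thm:linear} is optimal up to its constants.

For the truth function $f$ of an MV term, let $\len(f)$ and $\dep(f)$ be the least length and the least depth of a term for $f$. Let $\pi(f)$ be the least path norm of a network with integer weights realizing $f$. Theorem~\ref{thm:main} and $|\tau|\le2^{d(\tau)}$ give, whenever $\pi(f)\ge2$,
\begin{equation}\label{eq:equiv}
\pi(f)\le\len(f)\le\pi(f)^{140},\qquad \log_2\pi(f)\le\dep(f)\le240\log_2\pi(f).
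\end{equation}
For every individual function, the path norm thus determines the length up to a polynomial and the depth up to a constant factor. The next result shows that the exponents in Theorem~\ref{thm:main} cannot be lowered below $2$. It also shows that the path norm cannot be replaced by the bit size, even when all slopes are bounded.

\begin{proposition}\label{prop:lower}
\begin{enumerate}
\item The function $f=\sigma(x_1+\cdots+x_{2k+1}-k)$ is realized with three layers and path norm $2k+1$, while $\len(f)\ge(k+1)^2$.
\item Let $f_1=x_1$ and $f_n=|f_{n-1}-x_n|$ for $n\ge2$. Then $f_n$ has partial derivatives $\pm1$ almost everywhere and is realized by a network of bit size polynomial in $n$, while $\len(f_n)\ge2^{(n-1)/480}$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
1) The network is given by $\sigma(t)=1-\rho(1-\rho(t))$. On $\{0,1\}^{2k+1}$, a term for $f$ is a formula in AND, OR, NOT for the majority function. By Khrapchenko's theorem \cite{Khrapchenko}, such a formula that accepts a set $A$ and rejects a set $B$ has length at least $|E|^2/(|A||B|)$, where $E\subseteq A\times B$ consists of the pairs at Hamming distance $1$. Let $A$ and $B$ be the sets of vectors with $k+1$ and $k$ ones. Then $|E|=(k+1)|A|=(k+1)|B|$.

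2) The network is given by $|t|=\rho(t)+\rho(-t)$. Let $n\ge2$, so that $\pi(f_n)\ge2$, and fix $x_j=2^{1-j}$ for $j\ge2$. By induction, $f_j$ is then a zigzag in $x_1$ with $2^{j-1}$ linear pieces, each mapping onto $[0,2^{1-j}]$. A binary connective applied to functions with $k_1$ and $k_2$ pieces produces at most $2(k_1+k_2)$ pieces, so a term of depth $d\ge0$ has at most $4^d$ pieces on this segment. By \eqref{eq:equiv}, $2^{n-1}\le4^{\dep(f_n)}\le\len(f_n)^{480}$.
\end{IEEEproof}

\section{Extensions to Rational and Real Weights}

Rational \Luka logic \cite{Gerla} and the logic $\mathbb R\mathcal L$ \cite{DiNolaLeustean} add the unary connectives $x\mapsto rx$, $r\in R$, where $R=\{1/i:i\in\mathbb N\}$ and $R=[0,1]$, respectively. They correspond to networks with rational and real weights \cite{ZB}. In both cases $R$ is closed under products. All rational, respectively real, constants in $[0,1]$ are terms of length $0$.

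For a weight $a$, let $\mu(a)$ be the least number of elements of $R$, with repetitions, that sum to $|a|$. In the real case $\mu(a)=\lceil|a|\rceil$, and in the rational case $\mu(a)$ is at most the numerator of $|a|$. Define $Q(\Phi)$ by \eqref{eq:path} with each $|a|$ replaced by $\mu(a)$. This is an integer with $Q(\Phi)\ge P(\Phi)$. The proof of the following theorem uses scaling, as in \cite{PF,HJ,HKT}, in place of digits.

\begin{theorem}
In both the rational and the real case, every term $\tau$ is realized by a ReLU network $\Phi$ with $Q(\Phi)\le|\tau|$. Conversely, every ReLU network $\Phi$ mapping $[0,1]^n$ into $[0,1]$ has a term of length at most $\lceil P(\Phi)\rceil\,Q(\Phi)\le Q(\Phi)^2$.
\end{theorem}

\begin{IEEEproof}
The first statement is proved as in Theorem~\ref{thm:main}, with $x\mapsto rx$ realized by an additional layer of weight $r$.

For the converse, let $t$ be a variable or the input or output of a neuron, and let $P_t,Q_t$ be the two path norms of that neuron. We claim that there is a number $a_t$, rational in the rational case, such that $0\le t-a_t\le P_t$, and such that $r(t-a_t)$ has a term of length at most $Q_t$ for every $r\in R$ with $rP_t\le1$.

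For a variable, take $a_t=0$. The claim passes from $t$ to $-t$ with $a_{-t}=-a_t-P_t$ and the term $rP_t\ominus r(t-a_t)$. The input of a neuron can be written as $t=b+\sum_kr_kt_k$, where $r_k\in R$, each $t_k$ is an output of the previous layer or its negative, $P_t=\sum_kr_kP_{t_k}$, and $Q_t=\sum_kQ_{t_k}$. Take $a_t=b+\sum_kr_ka_{t_k}$ and the term $\bigoplus_k(rr_k)(t_k-a_{t_k})$. No truncation occurs, as $rP_t\le1$. For $\rho(t)$, take $a_{\rho(t)}=\rho(a_t)$. If $a_t\ge0$, then $\rho(t)=t$, and otherwise $r\rho(t)=r(t-a_t)\ominus\min\{1,-ra_t\}$. This proves the claim.

If $P(\Phi)=0$, then $\Phi$ is constant. Otherwise let $M=\lceil P(\Phi)\rceil$ and $t=\rho(\Phi)=\Phi$. Then $a_t\in[0,1]$, and $\Phi$ is the $\oplus$-sum of $a_t$ and $M$ copies of $(t-a_t)/M$.
\end{IEEEproof}

\appendices

\section{Proof of Lemma~\ref{lem:balance}}\label{app:balance}

Call $(A,B,C)$, with $B\le C$, a \emph{triple} of the map $\kappa(y)=[y+A]_B^C$. If $\kappa'$ has the triple $(A',B',C')$, then $\kappa\circ\kappa'$ has the triple
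\begin{equation}\label{eq:compose}
\big(A+A',\ \kappa(B'),\ \kappa(C')\big).
\end{equation}
Indeed, $\kappa(\kappa'(y))$ is obtained by clipping $y+A+A'$ first to $[B'+A,C'+A]$ and then to $[B,C]$. If these intervals meet, this is clipping to their intersection $[\kappa(B'),\kappa(C')]$. If they do not, the result is the constant $\kappa(B')=\kappa(C')$. The triple \eqref{eq:compose} is computed by three gates in parallel.

For each node \eqref{eq:node}, order the summands so that $w(v')\ge w(v'')$. Starting from a node $u_0$, put $u_{i+1}=u_i'$ until a literal is reached. Then $u_i=\kappa_i(u_{i+1})$, where $\kappa_i$ has the triple $(u_i'',a_i,b_i)$ and $a_i,b_i$ are the clipping bounds of $u_i$. For $i\le j$, the \emph{segment} $(u_i,u_j)$ is the map $\kappa_i\circ\cdots\circ\kappa_{j-1}$, and its mass is $w(u_i)-w(u_j)=\sum_{i\le k<j}w(u_k'')$. It is empty if $i=j$. We prove by induction on $M$ that
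\begin{enumerate}
\item[(a)] a node of mass $M$ is computed in depth at most $3\log_2M$;
\item[(b)] a triple of a nonempty segment of mass $M$ is computed in depth at most $3\log_2M+2$.
\end{enumerate}

\noindent\textit{Claim (a).} Literals have depth $0$. Let $u_0$ have mass $M\ge2$, and let $k$ be maximal with $w(u_k)>M/2$. Then $u_k$ is not a literal, and both of its summands have mass at most $M/2$. So $u_k$ is computed in depth at most $3\log_2M-2$. If $k=0$, we are done. Otherwise the segment $(u_0,u_k)$ has mass less than $M/2$ and hence a triple of depth at most $3\log_2M-1$. One more gate gives $u_0$.

\noindent\textit{Claim (b).} Let $(u_i,u_j)$ have mass $M$, and let $k$ be maximal such that $(u_i,u_k)$ has mass at most $M/2$. Then $k<j$, and $(u_{k+1},u_j)$ has mass less than $M/2$. Each of these two segments is empty or has a triple of depth at most $3\log_2M-1$. Since $w(u_k'')\le M$, the triple of $\kappa_k$ has depth at most $3\log_2M$ by (a). At most two applications of \eqref{eq:compose} give the claim.

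A segment is determined by its two end nodes. Treating each node and each segment once, with at most six new gates, takes polynomial time.

\section{Proof of \eqref{eq:adder} and Lemma~\ref{lem:add}}\label{app:add}

Let $t=x+y+z$. If $x+y\le1$, then $\car=z\odot(x+y)=\rho(t-1)$ and $t\le2$. If $x+y\ge1$, then $\car=\min\{1,t-1\}$ and $t\ge1$. In both cases $\car=\sigma(t-1)$. As $1\ge\sigma(t)\ge\sigma(t-1)\ge\sigma(t-2)$, we get
\[
\sm=(\sigma(t)\ominus\sigma(t-1))\oplus\sigma(t-2)=\sigma(t)-\sigma(t-1)+\sigma(t-2).
\]
Now \eqref{eq:adder} follows from $t=\sigma(t)+\sigma(t-1)+\sigma(t-2)$.

Let $X,Y,Z$ be words of grade $g$, and put $U_0=0$. By \eqref{eq:adder},
\begin{align*}
X+Y+Z&=U+V &&\text{for } U_{j+1}=\car(X_j,Y_j,Z_j),\quad V_j=\sm(X_j,Y_j,Z_j),\\
X+Y-Z&=U-V &&\text{for } U_{j+1}=\car(X_j,Y_j,\lnot Z_j),\quad V_j=\lnot\sm(X_j,Y_j,\lnot Z_j).
\end{align*}
If $X_j,Y_j,Z_j$ are the constant $0$, then $U_{j+1}$ and $V_j$ vanish in both cases, and we replace them by $0$. The term $\sm$ has length $11<\eta^3$ and depth $5$, so $V_j$ has grade $g+3-2j$. The term $\car$ has length $5<\eta^2$ and depth $3$, so $U_{j+1}$ has grade $g+2-2j=g+4-2(j+1)$. Up to order and an overall sign, this covers all sign patterns and proves the first assertion.

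Note that three words of mixed signs are replaced by two words of opposite signs, that is, by a code. Two successive replacements thus turn two codes into one of grade $g+8$. Given three codes, we split their six words into groups with signs $(+,+,-)$ and $(+,-,-)$. This gives two codes of grade $g+4$, and then one of grade $g+12$.

\section{Proof of Lemma~\ref{lem:relu}}\label{app:relu}

Let $t=X-Y$ be a code of grade $g$, and set $t_j=\sum_{i\ge j}2^{i-j}(X_i-Y_i)$, so that $t_0=t$. We construct terms with
\begin{equation}\label{eq:invariant}
u_j=\sigma(t_j),\qquad v_j=\sigma(-t_j),\qquad X_j'-Y_j'=\rho(t_j)-2\rho(t_{j+1}).
\end{equation}
Then $u_0=\sigma(t)$, and $X'-Y'=\rho(t)$ by telescoping. Beyond the last nonzero position of the code, all four terms are $0$. Going downward, write $u=u_{j+1}$, $v=v_{j+1}$, $p=X_j\ominus Y_j$, $q=Y_j\ominus X_j$, and define
\begin{align*}
u_j&=\car(u,\lnot q,u)\oplus(p\ominus(v\oplus v)), & X_j'&=p\ominus(v\oplus v),\\
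v_j&=\car(v,\lnot p,v)\oplus(q\ominus(u\oplus u)), & Y_j'&=q\ominus(q\ominus(u\oplus u)).
\end{align*}
With $z=t_{j+1}$ we have $t_j=2z+p-q$ and $pq=0$. Moreover, $\car(u,\lnot q,u)=\sigma(2u-q)$ by \eqref{eq:adder}.

\noindent\textit{Case 1:} $z\ge0$. Here $u=\min\{1,z\}$ and $v=0$. Hence
\[
u_j=\sigma(2u-q)\oplus p=\sigma(2u+p-q)=\sigma(t_j),
\]
where the last two expressions both equal $1$ if $z\ge1$. Also, $X_j'-Y_j'=p-\min\{q,2z\}=\rho(t_j)-2z$.

\noindent\textit{Case 2:} $z\le0$. Here $u=0$, $v\oplus v=\min\{1,-2z\}$, and $t_j\le1$. Hence $Y_j'=0$ and
\[
u_j=X_j'=\rho(p+2z)=\rho(t_j)=\sigma(t_j).
\]
The identity for $v_j$ follows by exchanging $X$ and $Y$. This proves \eqref{eq:invariant}.

Each of the four defining expressions contains at most five occurrences of $u,v$, each below at most four binary connectives. It contains at most six occurrences of $X_j,Y_j$, each below at most five binary connectives. Since $5\cdot3006/5.01+6=3006$, downward induction shows that all four terms have length at most $3006\,\eta^{g-2j}$ and depth at most $2(g-2j)+5$. As $3006<5^5<\eta^{10}$, they have grade $g+10-2j$.

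\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}

Expand each $|m_i|$ in binary and shift the code of $t_i$ accordingly. This writes $\sum_im_it_i$ as a sum of signed words. A word of $t_i$ shifted by $j$ positions is labeled with its grade $k_i+2j$. Since $\xi^2<2$, the sum of $\xi^{\text{label}}$ over all words is at most $\Pi:=2\sum_i|m_i|\xi^{k_i}$.

As long as three words carry the same label $k$, replace them by two words with labels $k+3$ and $k+4$, using Lemma~\ref{lem:add}. The number of words drops, and the sum of $\xi^{\text{label}}$ does not grow, because $\xi^3+\xi^4<3$. In the end every label occurs at most twice, and the largest label $k^*$ satisfies $\xi^{k^*}\le\Pi$.

For $a=0,1,\ldots$, let the $a$-th group consist of the at most $16$ words with labels in $(k^*-8a-8,\,k^*-8a]$. Paired with the zero word, each of them is a code of grade $k^*-8a$. Four rounds of pairwise additions give a code of grade $k^*-8a+32$ for the sum of the group. By downward induction on $a$, the sum of all groups with index at least $a$ has a code of grade $k^*-8a+40$, being a sum of two codes of grade $k^*-8a+32$. Taking $a=0$ and adding $b$ gives grade $k^*+48$.

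\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

All identities and inequalities in this appendix are understood on $D$. Let $h=y_1\oplus\cdots\oplus y_r$, so that $h=y_1+\cdots+y_r\le1/12$. We first treat sums whose summands are spread evenly.

\begin{lemma}\label{lem:chain}
Let $J\in\mathbb N$, $N\ge8J$, and $f=f_1+\cdots+f_N$, where
\begin{equation}\label{eq:even}
\Big|f_{i+1}+\cdots+f_k-\frac{k-i}{N}\,f\Big|\le h\qquad(0\le i\le k\le N).
\end{equation}
Suppose that the $2N$ functions $\sigma(\pm f_k)$ have terms of total length $\Lambda$. Then there is a signed sum $\tilde f$ of $16J$ terms, of total length at most $2\Lambda+32Jr$, with $[\tilde f]_{-J}^J=[f]_{-J}^J$.
\end{lemma}

\begin{IEEEproof}
Split $1,\ldots,N$ into $8J$ blocks of consecutive indices whose sizes differ by at most $1$, and hence by a factor of at most $2$. Consider a block with sum $F$. Start with $z=h$ and, for the indices $k$ of the block in order, replace $z$ by
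\[
(z\oplus\sigma(f_k))\ominus\sigma(-f_k)=\sigma(z+f_k).
\]
Let $\alpha=z\ominus h$ for the final $z$. We claim that, at each point,
\begin{equation}\label{eq:proxy}
\alpha=\rho(F)\qquad\text{or}\qquad\min\{\alpha,F\}>1/2 .
\end{equation}
This is clear if $\sigma$ never clips in $\sigma(z+f_k)$. In general, $z+f_k$ equals the value reached at the most recent earlier clipping, or $h$ if there was none, plus a sum of consecutive summands.

\noindent\textit{Case 1:} $f\ge0$. By \eqref{eq:even}, all sums of consecutive summands are at least $-h$, so clipping at $0$ never occurs. Suppose that clipping at $1$ occurs. Its first occurrence shows $F>1-2h$, and its last shows that the final $z$ is at least $1-h$. So $\min\{\alpha,F\}\ge1-2h>1/2$.

\noindent\textit{Case 2:} $f\le0$. All sums of consecutive summands are at most $h$, so clipping at $1$ never occurs. Suppose that clipping at $0$ occurs. Its first occurrence shows $F<0$, and its last shows that the final $z$ is at most $h$. So $\alpha=0=\rho(F)$.

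This proves \eqref{eq:proxy}. The same construction for the $-f_k$ gives a term $\beta$ that satisfies \eqref{eq:proxy} with $-F$ in place of $F$. Let $\tilde f$ be the sum of $\alpha-\beta$ over all blocks. The length bound holds by construction.

If $|F|\le1/2$ for all blocks, then $\tilde f=f$. If $F>1/2$ for one block, then \eqref{eq:even} shows that every block has $F\ge\frac12(\frac12-h)-h\ge\frac18$. By \eqref{eq:proxy}, every block then has $\alpha\ge\frac18$ and $\beta=0$, so both $f$ and $\tilde f$ are at least $J$. The case $F<-1/2$ is symmetric.
\end{IEEEproof}

We now prove Lemma~\ref{lem:local}. Put $\gamma=\sum_{i\ge1}c_iy_i$, and write $\|\cdot\|$ for the sum of the absolute coefficients of such a form. For $N\in\mathbb N$ and $1\le k\le N$, let
\[
\gamma_k=\sum_{i=1}^r\Big(\Big\lfloor\frac{kc_i}{N}\Big\rfloor-\Big\lfloor\frac{(k-1)c_i}{N}\Big\rfloor\Big)y_i .
\]
Then $\gamma=\sum_k\gamma_k$ and $\sum_k\|\gamma_k\|=\|\gamma\|$. This decomposition satisfies \eqref{eq:even}, since each $y_i$ appears on the left-hand side with a coefficient in $(-1,1)$.

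\noindent\textit{Case 1:} $|c_0|\le7$. Take $J=8$ and $N=\max\{64,\|\gamma\|\}$. The coefficients of $\gamma_k$ lie in $\{0,\pm1\}$. Hence $\sigma(\gamma_k)$ and $\sigma(-\gamma_k)$ have terms of length $\|\gamma_k\|$, obtained by applying $\ominus$ to two $\oplus$-sums of variables. Lemma~\ref{lem:chain} gives $\tilde\gamma$ with $[\tilde\gamma]_{-8}^8=[\gamma]_{-8}^8$, and so
\[
\sigma(c_0y_0+\gamma)=\sigma(c_0y_0+\tilde\gamma).
\]
The right-hand side is one of finitely many fixed neurons, applied to $y_0$ and $128$ terms. Substituting into a term for this neuron gives length $O(\|\gamma\|+r)$.

\noindent\textit{Case 2:} $|c_0|\ge8$. Take $J=1$, $N=|c_0|$, and $f_k=\operatorname{sgn}(c_0)y_0+\gamma_k$. These functions sum to $f=c_0y_0+\gamma$ and satisfy \eqref{eq:even}, as $y_0$ cancels there. By Case 1, the $\sigma(\pm f_k)$ have terms of total length $O(\|\gamma\|+r|c_0|)$. Lemma~\ref{lem:chain} gives $\sigma(f)=\sigma(\tilde f)$, which is a fixed neuron applied to $16$ terms. The resulting length is $O(\|\gamma\|+r|c_0|)$.

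\end{document}
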